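# Short Convergence Proofs for Feedback in Block-Iterative Image Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*— On inconsistent data, block-iterative reconstruction algorithms are seen to circulate through a limit cycle (LC) of images. Byrne showed that an approximate solution can be recovered by "feedback," in which new data are read off the LC and the algorithm is run again. We give short, self-contained proofs of his convergence theorems. For the algebraic reconstruction technique (ART) with a matrix of full column rank, feedback is an isometry and the averaged error telescopes. For the multiplicative method BI-SMART we assume, as Byrne does, that the LCs exist, and we derive convergence of the data from the inequality between arithmetic and geometric means. When the LCs are strictly positive, the limit yields the cross-entropy minimizer. Byrne's technical hypothesis is not needed for matrices with unit column sums, and it is used unchanged for rescaled single-equation blocks. For larger rescaled blocks we show that it is insufficient, and we replace it. Under the same assumptions, our argument also proves his conjecture that the data converge for BI-EMML.**

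***Index Terms*—Feedback, limit cycles, tomography.**

## I. Introduction and Background

The algebraic reconstruction technique (ART) and its multiplicative form (MART) [1] solve a linear system by treating one equation at a time. Block-iterative (BI) methods treat a subset of the equations at a time. They include BI-SMART and BI-EMML [2], the block forms of the simultaneous MART (SMART) and of the expectation maximization method for maximum likelihood (EMML). Noise usually makes the equations inconsistent, and the iterates then approach a limit cycle (LC). Tanabe [3] proved this for ART. For the multiplicative methods it is an observation, which we adopt as a hypothesis.

There are several ways to obtain a single image. Censor *et al.* [4] let the relaxation parameter of ART tend to zero, and Browne and De Pierro [5] use strong underrelaxation for likelihood maximization. Popa [6] corrects the right-hand side during the iteration. Censor and Zaknoon [7] survey the inconsistent case.

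Byrne [8] asked whether the LC itself contains enough information to recover an approximate solution. His method records the value that each equation measures just before it is used, takes these values as new data, and starts again. His main results, [8, Theorems 4 and 7], state that this feedback converges for ART, after averaging, and for BI-SMART. For BI-EMML he states a conjecture and proves special cases. We know of no later proofs of these theorems, and our purpose is to give simpler ones.

## II. Overview

Section III treats ART. The argument in [8] establishes the LC through three distance identities and a separate proof of boundedness, and then examines cluster points of the averages. We observe that feedback is a linear isometry $U$, and we write the least squares residual as $v-Uv$ for an explicit vector $v$. The averages then telescope, which also gives a rate. The norm identity that we use appears in the proof of [8, Theorem 3]. The telescoping is the device in Riesz's proof of the mean ergodic theorem [9], and the contraction argument for the LC is standard.

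Section IV treats BI-SMART. The argument in [8] uses a family of surrogate cross-entropy functions, an inequality showing them to be nonnegative, an alternating minimization identity, and bounds on the inner iterates. It ends with an equality case that is asserted without detail. We replace all of this with one fact: *the drop in the total of the data is a weighted sum of gaps between arithmetic and geometric means.* The equality case is then the familiar one, and the necessary bounds come from the data alone.

We keep Byrne's plan of following two monotone quantities to a cluster point, and our inequality (6) is his Lemma 2, reproved by the same idea. The use of the inequality of the means in multiplicative iterations goes back at least to Darroch and Ratcliff [10]. The view of the SMART and EMML steps as geometric and arithmetic means is found in Byrne's later expositions, such as [11]. Our uniqueness step is the usual one for log-linear models [10], [12].

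Section V applies the same proof to BI-EMML. All proofs are in the Appendices, and they assume no result from [8].

## III. The ART Algorithm

Let $A$ be a real $M$ by $N$ matrix of rank $N$ whose rows $a_1,\dots,a_M$ have unit length. Let $x^*$ be the least squares solution of $Ax=b$. ART applies the projections

$$z\mapsto z+(b_m-\langle a_m,z\rangle)a_m,\qquad m=1,\dots,M, \tag{1}$$

in repeated passes. If the vectors obtained after step $m$ converge to $z^m$ for each $m$, we call $\{z^0,z^1,\dots,z^M=z^0\}$ the LC. The new data are $c_m=\langle a_m,z^{m-1}\rangle$.

Feedback begins with $b^0=b$. The LC for the data $b^k$ is denoted by $\{z^{k,m}\}$, and $b^{k+1}$ is the new data vector read from it. The following theorem is [8, Theorem 4], with a rate added. It is proven in Appendix A.

*Theorem 1:* For every data vector the LC exists and is independent of the starting vector. Moreover,

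$$\Big\|\frac1K\sum_{k=0}^{K-1}b^k-Ax^*\Big\|\le\frac MK\,\|b-Ax^*\|,$$

and for each $m$ the averages $K^{-1}\sum_{k=0}^{K-1}z^{k,m}$ converge to $x^*$, with error $O(1/K)$.

## IV. The BI-SMART Algorithm

Let $P$ be a nonnegative $I$ by $J$ matrix with no zero row or column, and let $y>0$. Logarithms, quotients, and inequalities of vectors are taken entrywise. The Kullback–Leibler distance

$$\mathrm{KL}(u,v)=\sum_i\big(u_i\log(u_i/v_i)+v_i-u_i\big)$$

is nonnegative, vanishes only for $u=v$, and is strictly convex in $u$.

The equations are partitioned into blocks $S_1,\dots,S_N$, and $\sum^n$ and $\prod^n$ run over $i\in S_n$. We assume throughout that

$$s_{n,j}={\sum}^nP_{i,j}\le1\quad\text{for all }n\text{ and }j.$$

Two normalizations appear in [8], and each gives this bound. In one, the columns of $P$ sum to one. In the other, each block of equations is rescaled so that $\max_js_{n,j}=1$.

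For a vector $r>0$, put

$$\gamma_{n,j}(r)={\prod}^nr_i^{P_{i,j}},\qquad \alpha_{n,j}(r)=1-s_{n,j}+{\sum}^nP_{i,j}r_i. \tag{2}$$

These are the geometric and arithmetic means of the numbers $r_i$, $i\in S_n$, with weights $P_{i,j}$, together with the number $1$, with weight $1-s_{n,j}$. Therefore

$$\gamma_{n,j}(r)\le\alpha_{n,j}(r), \tag{3}$$

and equality forces every number with positive weight to equal $\gamma_{n,j}(r)$.

BI-SMART starts from a positive vector and passes repeatedly through the blocks. At block $n$ it multiplies the entry $z_j$ of the current vector by $\gamma_{n,j}(y/Pz)$. MART is the case of one equation per block.

As in [8], we make the standing assumption that every run converges to an LC $\{z^0,\dots,z^N=z^0\}$, possibly consisting of one vector. The new data are $w_i=(Pz^{n-1})_i$ for $i\in S_n$. Feedback begins with $y^0=y$. The LC for the data $y^k$ is $\mathrm{LC}(k)=\{z^{k,n}\}$, and $y^{k+1}$ is the new data vector read from it. Each run may start from any positive vector. Proofs for this section are in Appendix B.

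*Lemma 1:* The new data satisfy $w>0$. With the means evaluated at $r=y/w$, we have

$$z_j^n=\gamma_{n,j}\,z_j^{n-1}, \tag{4}$$

$$\sum_iy_i-\sum_iw_i=\sum_{n,j}z_j^{n-1}(\alpha_{n,j}-\gamma_{n,j})\ge0, \tag{5}$$

$$P^T\log w\ge P^T\log y. \tag{6}$$

Equality holds in the $j$th entry of (6) whenever $z_j^0>0$.

A *cluster cycle* $\{z^{*,n}\}$ is the limit of a subsequence of the $\mathrm{LC}(k)$. We need either one of the following conditions.

- **(H1)** The columns of $P$ sum to one.
- **(H2)** There is a cluster cycle such that, for each $n$ and each $i\in S_n$, some $j$ has $z_j^{*,n}>0$, $P_{i,j}>0$, and $s_{n,j}<1$.

*Theorem 2:* Suppose that every run converges to an LC and that (H1) or (H2) holds.

a) The sequence $\{y^k\}$ converges to a vector $y^\infty>0$, and $Px=y^\infty$ has a nonnegative solution. The $\mathrm{LC}(k)$ are bounded, and each cluster cycle consists of a single such solution. In particular, if the solution is unique, the $\mathrm{LC}(k)$ converge to it.

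b) If every $\mathrm{LC}(k)$ is strictly positive, then the nonnegative solutions of $Px=y^\infty$ are exactly the minimizers of $\mathrm{KL}(Px,y)$ over $x\ge0$.

SMART converges to a minimizer of $\mathrm{KL}(Px,y)$ over $x\ge0$ [13]; the unit column sums required there can be arranged by scaling the unknowns. So in case b) the SMART limit solves $Px=y^\infty$. If $J<I$ and $P$ has full rank, it is the only solution, and the $\mathrm{LC}(k)$ converge to it. These are the conclusions of [8, Theorem 7].

That theorem carries a technical hypothesis: in each block $S_n$, some entry satisfies $0<P_{i,j}<1$ with $z_j^{*,n}>0$. Theorem 2 compares with it as follows.

1) For unit column sums, Theorem 2 removes the hypothesis.
2) For MART, rescaled or not, the hypothesis is precisely (H2).
3) For rescaled blocks of several equations, (H2) is stronger. Some strengthening is unavoidable, because the statement in [8] is false in this case.

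To see the last point, take one unknown, four equal rows, and the blocks $\{1,2\}$ and $\{3,4\}$. After rescaling, $P=(\frac12,\frac12,\frac12,\frac12)^T$. For $y^0=(1,1,2,2)$ the first block sends every $z>0$ to $2$, and the second sends every $z>0$ to $4$. Hence $y^1=(2,2,1,1)$, and by symmetry $y^2=y^0$. All LCs exist and are positive, and the technical hypothesis holds, but $\{y^k\}$ does not converge.

Byrne also considers feedback restricted to the support of the latest LC. This variant needs no positivity assumption.

*Corollary:* Suppose that each new run uses only the columns in the support of the preceding LC, that every run converges to an LC, and that (H1) or (H2) holds. Let $S'$ be the intersection of the supports. Then $S'$ is nonempty, and Theorem 2 a) and the conclusion of Theorem 2 b) hold with $x$ restricted to vectors supported in $S'$.

## V. The BI-EMML Algorithm

BI-EMML multiplies $z_j$ at block $n$ by the arithmetic mean $\alpha_{n,j}(y/Pz)$. We keep the assumptions on $P$ and $y$ from Section IV and define feedback in the same way.

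Byrne conjectured that the data converge, that the limiting system has a nonnegative solution, and that the LCs converge to a solution. He proved the first two statements for $P$ of rank $I$, and the third for invertible $P$. Following [8], we say that $P$ has the *full rank property* if every set of at most $I$ of its columns is linearly independent. The next theorem is proven in Appendix C.

*Theorem 3:* Suppose that every BI-EMML run converges to an LC. Suppose also that (H1) holds, or (H2) holds, or $P$ has rank $I$. Then the conclusions of Theorem 2 a) hold for BI-EMML. If, in addition, $P$ has the full rank property and all runs start from the same vector, then the $\mathrm{LC}(k)$ converge to a single nonnegative solution of $Px=y^\infty$.

The two algorithms coincide in the example of Section IV, so the conjecture cannot hold for rescaled blocks without some hypothesis. We do not claim that the limit in Theorem 3 maximizes the likelihood.

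## VI. Conclusions

For ART with full column rank, feedback preserves length and the residual has the form $v-Uv$, so the averages converge at rate $1/K$. For BI-SMART and BI-EMML, given the LCs and (H1) or (H2), convergence of the data follows from the inequality of the means and its equality case. The existence of LCs for the multiplicative algorithms remains an assumption here, as it is in [8].

## Appendix A

*Proof of Theorem 1:* One pass of (1) is an affine map $z\mapsto Qz+Rb$, where $Q$ is the product of the orthogonal projections onto the subspaces $a_m^\perp$. An orthogonal projection shortens every vector that it moves. Thus $\|Qz\|=\|z\|$ only if no factor moves $z$, which means that $Az=0$ and so $z=0$. Hence $\|Q\|<1$, and the pass has a unique fixed point, which attracts every starting vector and depends linearly on $b$. The LC therefore exists, and $z^m=Z_mb$ and $c=Ub$ for some matrices $Z_m$ and $U$.

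The vectors $z^m$ and $z^{m-1}$ differ only in their components along $a_m$, which are $b_m$ and $c_m$. So $\|z^m\|^2-\|z^{m-1}\|^2=b_m^2-c_m^2$. Summing around the cycle gives $\|Ub\|=\|b\|$.

By uniqueness, any closed polygon $p^0,\dots,p^M=p^0$ in which each $p^m-p^{m-1}$ is a multiple of $a_m$ is the LC for the data $(\langle a_m,p^m\rangle)$. We use this twice. The constant polygon at $x^*$ gives $UAx^*=Ax^*$ and $Z_mAx^*=x^*$. Next, the residual $e=b-Ax^*$ satisfies $\sum_me_ma_m=0$, so its partial sums

$$p^m=e_1a_1+\dots+e_ma_m,\qquad p^0=p^M=0,$$

form a closed polygon. Its data are $v_m=\langle a_m,p^m\rangle$, and $(Uv)_m=\langle a_m,p^{m-1}\rangle=v_m-e_m$. Thus $b=Ax^*+v-Uv$. Since $b^k=U^kb$, we obtain

$$\frac1K\sum_{k=0}^{K-1}b^k-Ax^*=\frac{v-U^Kv}{K}. \tag{A1}$$

The right side has norm at most $2\|v\|/K$. Because the polygon is closed, $|v_m|\le\|p^m\|\le\frac12\sum_l|e_l|\le\frac12\sqrt M\|e\|$, so $2\|v\|\le M\|e\|$. This proves the stated bound. Applying $Z_m$ to (A1) gives the assertion about the $z^{k,m}$. ∎

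## Appendix B

*Proof of Lemma 1:* Let $w_i^{(t)}$ be the value of $(Pz)_i$ used for equation $i$ in pass $t$, so that $w^{(t)}\to w$. During that pass, $\log z_j$ changes by

$$\sum_iP_{i,j}\log\big(y_i/w_i^{(t)}\big). \tag{B1}$$

This quantity has a limit in $(-\infty,+\infty]$. The limit cannot be positive, since the iterates are bounded, and it is zero if $z_j^0>0$. If some $w_i$ were zero, the limit would be $+\infty$ for any $j$ with $P_{i,j}>0$. This proves $w>0$ and (6), with its equality case. Passing to the limit in the iteration gives (4).

Since $\alpha_{n,j}-1=\sum^nP_{i,j}(r_i-1)$, we have

$$\sum_{n,j}z_j^{n-1}(\alpha_{n,j}-1)=\sum_iw_i(r_i-1)=\sum_iy_i-\sum_iw_i. \tag{B2}$$

By (4), $\sum_{n,j}z_j^{n-1}(\gamma_{n,j}-1)=\sum_{n,j}(z_j^n-z_j^{n-1})=0$. Subtracting this from (B2) and using (3) gives (5). ∎

*Proof of Theorem 2:*

*Step 1: Bounds.* By Lemma 1, $\sum_iy_i^k$ is nonincreasing and $P^T\log y^k$ is nondecreasing. The first fact bounds every $y_i^k$ above. The second then bounds every $\log y_i^k$ below, since each row of $P$ has a positive entry. So the $y^k$ lie in a compact set of positive vectors, and both monotone sequences converge.

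The cycles are bounded too. The $j$th entry changes only at blocks in which column $j$ is nonzero, and there is at least one such block. Each of its values in $\mathrm{LC}(k)$ therefore equals $z_j^{k,n-1}$ for some $n$ and some $i\in S_n$ with $P_{i,j}>0$. For these indices, $P_{i,j}z_j^{k,n-1}\le y_i^{k+1}$.

*Step 2: A cluster cycle collapses.* Choose a cluster cycle $\{z^{*,n}\}$; under (H2), choose the one provided. Refine the subsequence so that $y^k\to u>0$ and $y^{k+1}\to v>0$, and put $r=u/v$. Then $v_i=(Pz^{*,n-1})_i$ for $i\in S_n$, and (4) and (5) hold for the cluster cycle, with $u,v$ in place of $y,w$. By (4), its vectors have a common support $S$. Since the monotone sequences converge,

$$\sum_iu_i=\sum_iv_i,\qquad P^T\log r=0. \tag{B3}$$

The left side of (5) is therefore zero, and so

$$\alpha_{n,j}(r)=\gamma_{n,j}(r)\quad\text{for all }n\text{ and all }j\in S. \tag{B4}$$

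Fix $i\in S_n$. Since $v_i>0$, there is a $j\in S$ with $P_{i,j}>0$; under (H2), take one with $s_{n,j}<1$. The equality case of (3) gives $r_i=\gamma_{n,j}$. If $s_{n,j}<1$, it also gives $\gamma_{n,j}=1$. Otherwise (H1) holds and column $j$ vanishes outside $S_n$, so that $\log\gamma_{n,j}=(P^T\log r)_j=0$. In both cases $r_i=1$.

All the multipliers in (4) thus equal one. The cycle is a single vector $z^*\ge0$, and $u=v=Pz^*$.

*Step 3: Convergence.* Any cluster point $u'$ of $\{y^k\}$ has the same total as $u$, and $P^T\log u'=P^T\log u$. Therefore

$$\mathrm{KL}(u,u')=\langle z^*,P^T\log u-P^T\log u'\rangle+\sum_iu_i'-\sum_iu_i=0.$$

So $u'=u$, and $y^k\to y^\infty=Pz^*$. It follows that $r_i=1$ for all $i$ at every cluster cycle, which is therefore a single solution of $Px=y^\infty$. This proves a).

*Step 4: Minimization.* If all the $\mathrm{LC}(k)$ are positive, equality holds in (6) at every stage, so $P^T\log y^\infty=P^T\log y$. The convex function $x\mapsto\mathrm{KL}(Px,y)$ has gradient $P^T(\log Px-\log y)$ wherever $Px>0$. This gradient vanishes at each nonnegative solution of $Px=y^\infty$, so each is a minimizer. Conversely, all minimizers have the same $Px$, because $\mathrm{KL}(\cdot,y)$ is strictly convex. This proves b). ∎

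*Proof of the Corollary:* Since $w>0$ in Lemma 1, deleting the columns outside the support of an LC creates no zero row. The supports are thus nonempty and nested, and they equal $S'$ from some stage on. From that stage, Theorem 2 a) applies to the submatrix with columns in $S'$, which inherits (H1) or (H2). For $j\in S'$, equality holds in the $j$th entry of (6) at every stage from the first. Step 4 therefore applies to this submatrix, with the original data $y$. ∎

## Appendix C

*Proof of Theorem 3:* We follow Appendix B, with the multiplier $\alpha_{n,j}$ in place of $\gamma_{n,j}$. By (3), the change in $\log z_j$ during a pass is at least (B1). So $w>0$ and the inequality (6) follow as before, and $z_j^n=\alpha_{n,j}z_j^{n-1}$. The left side of (B2) now telescopes to zero, so the total of the data is constant. Step 1 and (B3) follow unchanged.

For $j\in S$ we have $\prod_n\alpha_{n,j}(r)=1$, because the cluster cycle closes. We also have $\prod_n\gamma_{n,j}(r)=1$, by (B3). Together with (3), these give (B4). Under (H1) or (H2), the rest of Step 2 shows that every $r_i=1$. If $P$ has rank $I$, this is immediate from (B3). Step 3 is unchanged, and the first assertion follows.

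For the second assertion, let $C=\{Px:x\ge0\}$. Suppose first that some $y^k$ equals $Px$ with $x\ge0$. By (6) and the constancy of the totals,

$$\mathrm{KL}(y^k,y^{k+1})=\langle x,P^T\log y^k-P^T\log y^{k+1}\rangle\le0.$$

Hence $y^{k+1}=y^k$, and $\mathrm{LC}(k)$ is a single solution. All later runs repeat this one.

Otherwise no $y^k$ lies in $C$, so $y^\infty$ is a boundary point of this convex cone. A supporting hyperplane gives $q\ne0$ with $P^Tq\ge0$ and $\langle q,y^\infty\rangle=0$. Every nonnegative solution of $Px=y^\infty$ then uses only columns orthogonal to $q$. By the full rank property there are fewer than $I$ such columns, and they are independent. The solution is therefore unique, and the $\mathrm{LC}(k)$ converge to it by the first assertion. ∎
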